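# The Optimal Deterministic Rate Exponent for Fixed Points of Nonself Strict Pseudocontractions on Every Bounded Closed Convex Set in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Xi$ be a bounded closed convex subset of a real Hilbert space, and let $T$ be a strict pseudocontraction on $\Xi$ that has a fixed point but need not map $\Xi$ into itself. We ask how many evaluations of $T$ a deterministic method needs to find $x\in\Xi$ with $\|x-Tx\|\le\varepsilon$, when all other computation is free. We determine the optimal exponent of $1/\varepsilon$ for every $\Xi$. It is the growth exponent of the sequential fat-shattering dimension of the slices of $\Xi$, where a slice of depth $t\ge\varepsilon$ is measured at scale $\sqrt{\varepsilon t}$. For power bounds with exponent in $[1,2]$, the correspondence holds up to logarithmic factors, uniformly over domains of diameter at most one. In $\ell_2$, the exponent is $1$ for a ball, $2$ for a half-ball, and $r$ for the unit ball of $\ell_r$ when $1\le r<2$.

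## 1. Introduction

Let $\Pi\ne\{0\}$ be a real Hilbert space and $\Xi\subset\Pi$ a nonempty, bounded, closed and convex set. Given $T:\Xi\to\Pi$ and $\varepsilon>0$, we consider the problem

$$\text{find } x\in\Xi \text{ such that } \|x-Tx\|\le\varepsilon. \tag{1}$$

We write $F=I-T$ and impose two conditions.

**(T1)** $T$ has a fixed point $x^*\in\Xi$.

**(T2)** $T$ is a *$\kappa$-strict pseudocontraction* [2] with $\kappa\in[0,1)$. Equivalently,

$$\langle Fx-Fy,x-y\rangle\ge\tfrac{1-\kappa}{2}\|Fx-Fy\|^2,\qquad x,y\in\Xi. \tag{2}$$

The case $\kappa=0$ is that of nonexpansive mappings.

Khunpanuk, Pakkaranang and Panyanak [1, Corollaries 16–19] study weakly continuous mappings of this kind through the equilibrium bifunction $\langle Fx,y-x\rangle$. To gain speed, they add inertia and adaptive step sizes to the extragradient method of Tran et al. [3],

$$y_k=P_\Xi(x_k-\lambda Fx_k),\qquad x_{k+1}=P_\Xi(x_k-\lambda Fy_k). \tag{3}$$

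Their theorems concern weak convergence, and their evidence of acceleration is numerical. For $\lambda=(1-\kappa)/2$, the usual estimate for (3) gives $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\lambda(1-\kappa)\|Fy_k\|^2$. Thus $O(\varepsilon^{-2})$ evaluations always suffice.

For nonexpansive self-mappings, Halpern's iteration [4] needs only $O(\varepsilon^{-1})$ evaluations [5, 6]. This order is optimal for mappings of the whole space in high dimension [7, 8]. The mappings in [1], however, may take values outside $\Xi$. Applied to $P_\Xi T$, the Halpern estimate controls $\|x-P_\Xi Tx\|$, which can be much smaller than $\|x-Tx\|$. Work on nonself mappings, such as [9, 10], has concentrated on convergence of the iterates.

This leads to the following question: *on which domains can the order $\varepsilon^{-2}$ be improved, by inertia or by any other device, and by how much?*

A *method* knows $\Xi$, $\kappa$ and $\varepsilon$. It chooses points $x_1,x_2,\ldots\in\Xi$, each an arbitrary deterministic function of the values of $T$ at the preceding points. Let $N_\kappa(\Xi,\varepsilon)$ be the least $n$ for which some method has a solution of (1) among $x_1,\dots,x_n$ whenever (T1) and (T2) hold.

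The answer uses two geometric notions. Put $h(e)=\max_{x\in\Xi}\langle e,x\rangle$. The *slice* of depth $t$ in the unit direction $e$ is

$$S(e,t)=\{x\in\Xi:\langle e,x\rangle\ge h(e)-t\}.$$

A *$\rho$-tree of height $n$* in a set $A$ consists of leaves $z_\sigma\in A$, indexed by $\sigma\in\{\pm1\}^n$, and of vectors $g_v$ with $\|g_v\|\le1$ and numbers $b_v$, indexed by the sign strings $v$ of length less than $n$, such that

$$\sigma_i\big(\langle g_{\sigma_{<i}},z_\sigma\rangle-b_{\sigma_{<i}}\big)\ge\rho\qquad\text{for all }\sigma\text{ and }i. \tag{4}$$

The largest height $d(A,\rho)$ is the sequential fat-shattering dimension [11, 12]. We set $d(\varnothing,\rho)=-1$ and define

$$D(\varepsilon)=\sup_{\|e\|=1,\ t\ge\varepsilon}d\big(S(e,t),\sqrt{\varepsilon t}\,\big),\qquad p(\Xi)=\limsup_{\varepsilon\to0}\frac{\ln(1+D(\varepsilon))}{\ln(1/\varepsilon)}.$$

Our contributions are the following.

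(i) For every bounded closed convex $\Xi$ and every $\kappa\in[0,1)$,
$$\limsup_{\varepsilon\to0}\frac{\ln N_\kappa(\Xi,\varepsilon)}{\ln(1/\varepsilon)}=p(\Xi).$$

(ii) There are absolute constants $c,C>0$ such that, if $\operatorname{diam}\Xi\le1$ and $0<\varepsilon\le1/2$, then
$$\frac{D(64\varepsilon)}{54\log_2(1/\varepsilon)}\le N_0(\Xi,\varepsilon)\le\frac{C\ln^2(1/\varepsilon)}{\varepsilon}\Big(1+\int_{c\varepsilon}^1D(\eta)\,d\eta\Big).$$

(iii) We compute $p(\Xi)$ in examples. On an infinite-dimensional half-ball, no deterministic method improves the exponent $2$ of (3). On the other hand, some convex bodies with large flat faces admit Halpern's exponent $1$.

The closest work on general domains concerns convex minimization. Sridharan [13] related its oracle complexity to fat-shattering. Bullins, Guzmán, Martínez-Rubio and Molina [14] obtained bounds through the sequential dimension and estimated this dimension for $\ell_r$ balls; see also [15]. Loginov et al. [16] found the optimal gap exponent for Lipschitz monotone variational inequalities on the $\ell_1$ ball.

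Those results measure the size of the whole domain. When $\Xi$ lies in arbitrarily thin slabs, $D(\varepsilon)=d(\Xi,\varepsilon)$, and our upper bounds are in the same spirit. In general, size does not govern (1), since a ball is easier than its half. Two new ingredients deal with this: a perturbed equilibrium problem whose localization sets can be compared with slices, and a construction that turns any tree in a slice into a hard nonexpansive mapping.

Section 2 collects known tools. Section 3 proves the main theorems, Section 4 derives their consequences, and Section 5 gives the examples.

## 2. Preliminaries

Both $N_\kappa$ and $D$ are unchanged when $\Xi$ and $\varepsilon$ are scaled together. By (2), $T$ satisfies (T2) exactly when $I-(1-\kappa)F$ is nonexpansive. Hence

$$N_\kappa(\Xi,\varepsilon)=N_0(\Xi,(1-\kappa)\varepsilon). \tag{5}$$

In Sections 2 and 3 we therefore assume that $\kappa=0$ and $\operatorname{diam}\Xi\le1$, and we write $N(\varepsilon)=N_0(\Xi,\varepsilon)$. The function $D$ is nonincreasing and vanishes on $(1/2,\infty)$. The letter $C$ denotes absolute constants.

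**Lemma 1** (see [21]). *(i) (Kirszbraun) A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space extends nonexpansively to the whole space.*

*(ii) (Browder–Göhde–Kirk) Every nonexpansive self-mapping of $\Xi$ has a fixed point.*

**Lemma 2.** *Let $K\subset\Xi$ be nonempty, closed and convex, and let $\mathcal L$ be a family of continuous affine functions. If at each point of $K$ some member of $\mathcal L$ is positive, then a finite convex combination of members is positive on all of $K$.*

*Proof.* By weak compactness, finitely many members $\ell_1,\dots,\ell_m$ have the same property. Strictly separate the compact convex set $(\ell_1,\dots,\ell_m)(K)$ from $(-\infty,0]^m$. □

A *test* is an affine function with gradient of norm at most one. A *rule* reads tests one at a time and labels each with $0$ or $1$ before reading the next. The following facts come from online learning [11, 12, 22]. We include their short proofs.

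**Lemma 3.** *Let $A\ne\varnothing$ be bounded, $\rho>0$ and $d=d(A,\rho)$.*

*(i) $d\le(\operatorname{diam}A/\rho)^2$.*

*(ii) For each $m$, there is a family of at most $\sum_{i\le d}\binom mi\le(m+1)^d$ rules with the following property. For every $z\in A$ and every sequence of $m$ tests, some rule of the family gives label $1$ whenever $\ell(z)\ge2\rho$ and label $0$ whenever $\ell(z)\le0$.*

*(iii) Fix $(g_v,b_v)$ for all strings of length less than $n$. At most $\sum_{i\le d}\binom ni$ strings $\sigma$ admit a point $z_\sigma\in A$ satisfying (4) for all $i$.*

*(iv) Suppose that $\operatorname{diam}A\le1$ and $\rho\le1$. There are at most $(4n/\rho)^d$ predictors, each producing a number $a_i$ from $g_1,\dots,g_i$, such that for every $z\in A$ and all $g_1,\dots,g_n$ of norm at most one, some predictor has $|a_i-\langle g_i,z\rangle|\le2\rho$ for all $i$. In particular, each $n$-dimensional orthogonal projection of $A$ is covered by $(4n/\rho)^d$ cubes of side $4\rho$.*

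*Proof.* (i) Fix $z^\circ\in A$. Summing (4) over $i$ and averaging over $\sigma$ gives
$$n\rho\le\mathbb E\Big\langle\sum_i\sigma_ig_{\sigma_{<i}},z_\sigma-z^\circ\Big\rangle\le\sqrt n\operatorname{diam}A.$$

(ii) We define one rule for each $J\subset\{1,\dots,m\}$ with $|J|\le d$. It keeps a set $B$, initially $A$. Given $\ell$, put $B_0=B\cap\{\ell\le0\}$ and $B_1=B\cap\{\ell\ge2\rho\}$. The default label $a$ maximizes $d(B_a,\rho)$, with $a=0$ in a tie. If $B\neq\varnothing$, then $d(B_{1-a},\rho)<d(B,\rho)$, since otherwise two trees could be joined into a higher one.

At times outside $J$, the rule outputs $a$. At times in $J$, it outputs $1-a$ and replaces $B$ by $B_{1-a}$. Given $z$, put a time into $J$ exactly when the default label is wrong for $z$. Then $z$ stays in $B$, so this happens at most $d$ times.

(iii) Use the tests $\langle g_v,\cdot\rangle-b_v+\rho$. Each rule traces one path from the root, and each admissible $\sigma$ is traced by some rule.

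(iv) Given $g$, let $a=\inf_A\langle g,\cdot\rangle$. Feed a rule the tests $\langle g,\cdot\rangle-a-2\rho j$ for $0\le j\le\lceil1/(2\rho)\rceil$. Predict $a+2\rho j$ for the first $j$ labelled $0$, or $a$ if there is none. A correct rule gives an error of at most $2\rho$. The total number $m$ of tests satisfies $m+1\le4n/\rho$. □

For bounded $A\subset\mathbb R^m$, put $w(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$, where $G$ is a standard Gaussian vector. For compact convex $A$, let $v_k(A)$ be the supremum of $(\operatorname{vol}_kPA/\operatorname{vol}_kB_2^k)^{1/k}$ over orthogonal projections $P$ of rank $k$, where $B_2^k$ is the Euclidean unit ball. The next lemma is needed only when $p(\Xi)<1$.

**Lemma 4.** *(i) (Milman–Pisier [23]; see [24]) If $A=-A$ is compact and convex, then $w(A)\le C\sum_{k=1}^mk^{-1/2}\ln(1+k)\,v_k(A)$.*

*(ii) (Sudakov; see [25]) An $r$-separated subset of $A$ has at most $\exp(Cw(A)^2/r^2)$ points.*

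*(iii) (See [26]) $\mathbb E\exp\sup_{a\in A}\big(\langle G,a\rangle-\|a\|^2/2\big)\le\exp w(A)$.*

*(iv) (Grünbaum's inequality; see [27]) A half-space whose boundary contains the centroid of a log-concave probability density has mass between $1/3$ and $2/3$.*

## 3. Main Results

Our method uses the following *cutting game* on a nonempty closed convex set $K\subset\Xi$, with margin $\rho$. In round $k$, the player chooses $x_k\in K$ and the opponent returns a unit vector $u_k$. The player has won after $n$ rounds if no $z\in K$ satisfies $\langle u_k,x_k-z\rangle\ge\rho$ for all $k\le n$.

The next estimate is a cutting-plane form of the proper learning bound of Daskalakis and Golowich [17], which builds on [18]; compare [14]. We prove the version that we need.

**Lemma 5.** *Let $0<\rho\le1/2$ and $\Sigma=\sum_{j\ge0}2^jd(K,2^{j-3}\rho)$. The player can win within $C(1+\Sigma)\ln(1/\rho)$ rounds.*

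*Proof.* Put $\ell_{x,u}(z)=\rho-\langle u,x-z\rangle$. Call $A\subset K$ *$0$-hard* if it is nonempty. Call it *$(k+1)$-hard* if, for every $x\in K$, there is a unit vector $u$ such that $A\cap\{\ell_{x,u}\le0\}$ is $k$-hard. If $K$ is not $n$-hard, the player can win in $n$ rounds.

Let $A$ be $(k+1)$-hard, and consider the tests $\ell_{x,u}$ that leave a $k$-hard set. Since $\ell_{x,u}(x)=\rho$, Lemma 2 gives a convex combination of them that exceeds $3\rho/4$ on $K$. Following Maurey's sampling argument, draw $M=\lceil64/\rho^2\rceil$ tests independently from this combination. The sample mean has expected error at most $M^{-1/2}$ both in its gradient and in its value at a fixed point of $K$. Hence there are $M$ such tests whose mean is at least $\rho/2$ throughout $K$.

Suppose that $K$ is $n$-hard. Iterating this construction gives an $M$-ary tree of height $n$, with one test for each child of each node. Each path $\omega$ has a point $z_\omega\in K$ at which all tests chosen along $\omega$ are nonpositive.

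Put $\eta_j=2^{j-2}\rho$. Let $p_{k,j}(\omega)$ be the fraction of tests at the $k$th node of $\omega$ that are at least $\eta_j$ at $z_\omega$. Every real $s$ satisfies $s\le\rho/4+\sum_{j\ge0}\eta_j\mathbf 1[s\ge\eta_j]$. Averaging over the tests of the node gives

$$1\le\sum_{j\ge0}2^jp_{k,j}(\omega). \tag{6}$$

Fix $j$ and choose $\omega$ uniformly at random. Feed all $nM$ tests at its nodes, in order, to a rule from Lemma 3(ii) for $K$ at scale $\eta_j/2$. Let $q_k$ be the fraction labelled $1$ at the $k$th node. It is determined before the $k$th child is chosen. Since $(1-q)\exp q\le1$, the variable

$$Y=\prod_{k=1}^n\exp(q_k)\,\mathbf 1[\text{the test chosen at step }k\text{ is labelled }0]$$

has expectation at most one. For a rule that is correct for $z_\omega$, we have $Y\ge\exp\sum_kp_{k,j}(\omega)$. Summing over all rules and using Jensen's inequality, we get

$$\mathbb E\sum_kp_{k,j}\le d(K,2^{j-3}\rho)\ln(1+nM).$$

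With (6), this yields $n\le\Sigma\ln(1+nM)$. By Lemma 3(i), $\Sigma\le128/\rho^2$. The inequality therefore fails for $n=\lceil C(1+\Sigma)\ln(1/\rho)\rceil$ when $C$ is large enough. □

Playing this game on $\Xi$ alone cannot give the right bound, as the ball shows. We instead perturb the bifunction of [1] by the *depth function*

$$\delta(x)=\inf_{\|e\|=1}\big(h(e)-\langle e,x\rangle\big),\qquad x\in\Pi.$$

It is concave and $1$-Lipschitz. Since $\Xi$ is the intersection of its supporting half-spaces,

$$0\le\delta(x)\le\tfrac12\quad\text{and}\quad x+\delta(x)e\in\Xi\qquad(x\in\Xi,\ \|e\|=1). \tag{7}$$

With $\mu=\varepsilon/3$, define

$$\Gamma(x,y)=\langle Fx,y-x\rangle+\mu\delta(x)-\mu\delta(y),\qquad\psi_x(z)=-\Gamma(x,z)-\tfrac19\|Fx\|^2.$$

Choose a supergradient $s(x)$ of $\delta$ at $x$, so that $\|s(x)\|\le1$. When $\|Fx\|>\varepsilon$, let $u(x)$ be the unit vector in the direction of $Fx-\mu s(x)$.

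> **Algorithm 1.** Stop as soon as an evaluated point satisfies (1).
>
> **STEP 0:** Evaluate $T$ at any point of $\Xi$, and set $\Delta=4$.
>
> **STEP 1:** Let $\Psi$ be the minimum of $\psi_x$ over all points $x$ evaluated so far. Set $K=\{z\in\Xi:\Psi(z)\ge0\}$ and $\rho=\sqrt\Delta/4$.
>
> **STEP 2:** Play the strategy of Lemma 5 on $K$ with margin $\rho$. Whenever it chooses $x$, evaluate $Tx$ and return $u(x)$.
>
> **STEP 3:** Replace $\Delta$ by $\Delta/4$ and go to STEP 1.

The sets $K$ localize an equilibrium of $\Gamma$, which need not be a fixed point of $T$.

**Lemma 6.** *There is $\bar x\in\Xi$ such that, for every $x\in\Xi$ with $\|Fx\|>\varepsilon$:*

*(i) $\psi_x(\bar x)>\mu^2$;*

*(ii) if $z\in\Xi$, $\rho>0$ and $\langle u(x),x-z\rangle\le\rho$, then $\psi_x(z)\le4\rho^2$.*

*Proof.* The proximal mapping $Q(a)=\arg\min_{y\in\Xi}\{-\mu\delta(y)+\frac12\|y-a\|^2\}$ is nonexpansive. By Lemma 1(ii), $QT$ has a fixed point $\bar x$. Its optimality condition reads $\Gamma(\bar x,y)\ge0$ for all $y\in\Xi$.

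We claim that $\|F\bar x\|\le\mu$. Taking $y=x^*$ and using (2), we obtain

$$\mu\delta(\bar x)\ge\langle F\bar x,\bar x-x^*\rangle\ge\tfrac12\|F\bar x\|^2.$$

Thus $\delta(\bar x)>0$ if $F\bar x\neq0$. In that case (7) allows the choice $y=\bar x-\delta(\bar x)F\bar x/\|F\bar x\|$. It gives $\delta(\bar x)(\mu-\|F\bar x\|)\ge\mu\delta(y)\ge0$, which proves the claim.

Now let $f=\|Fx\|>3\mu$. Then

$$-\Gamma(x,\bar x)\ge-\Gamma(x,\bar x)-\Gamma(\bar x,x)=\langle Fx-F\bar x,x-\bar x\rangle\ge\tfrac12(f-\mu)^2>\tfrac29f^2,$$

and (i) follows. For (ii), concavity of $\delta$ gives

$$\psi_x(z)\le\langle Fx-\mu s(x),x-z\rangle-\tfrac19f^2\le\tfrac43f\rho-\tfrac19f^2\le4\rho^2.\qquad\square$$

The next lemma is the reason for adding $\delta$. A localization set may lie deep inside $\Xi$, but a large part of any tree in it can be moved into a single slice.

**Lemma 7.** *Let $\Psi=\min_{i\le m}a_i+\mu\delta$, where the $a_i$ are continuous affine functions. Suppose that $\Psi\le\Delta$ on $\Xi$, with $\Delta>0$, and let $K=\{z\in\Xi:\Psi(z)\ge0\}$. Then, for $0<r\le1$,*

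$$d(K,r)\le3\sup_{\|e\|=1}d\big(S(e,4\Delta/\mu),r/2\big)+3\ln(3/r).$$

*Proof.* For each $z\in\Xi$, some pair $(i,e)$ satisfies $a_i(z)+\mu(h(e)-\langle e,z\rangle)<2\Delta$. By Lemma 2, there is a finitely supported random pair $(i,e)$ for which this inequality holds in expectation at every $z\in\Xi$. On $K$ we have $a_i\ge-\mu\delta$ for all $i$. Hence

$$\mathbb E\big[h(e)-\langle e,z\rangle-\delta(z)\big]<2\Delta/\mu,\qquad z\in K.$$

The bracket is nonnegative. By Markov's inequality and (7), each $z\in K$ satisfies

$$z+\delta(z)e\in S(e,4\Delta/\mu) \tag{8}$$

with probability at least $1/2$.

Take an $r$-tree of height $n$ in $K$. Some $e$ satisfies (8) for at least half of its leaves. The interval $[0,1/2]$ is covered by at most $3/(2r)$ intervals of length $r$. Thus there is $\delta_0$ such that at least $2^nr/3$ of these leaves have $|\delta(z_\sigma)-\delta_0|\le r/2$.

For those leaves, the points $z_\sigma+\delta(z_\sigma)e$ satisfy (4) with thresholds $b_v+\delta_0\langle g_v,e\rangle$ and margin $r/2$. Writing $d=d(S(e,4\Delta/\mu),r/2)$, Lemma 3(iii) gives

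$$2^nr/3\le\sum_{i\le d}\binom ni\le4^d(5/4)^n.$$

Taking logarithms proves the lemma. □

**Theorem 8.** *For $0<\varepsilon\le1/2$ and $c=2^{-17}$, Algorithm 1 solves (1) with at most*

$$\frac{C\ln^2(1/\varepsilon)}{\varepsilon}\Big(1+\int_{c\varepsilon}^1D(\eta)\,d\eta\Big)$$

*evaluations of $T$.*

*Proof.* We first show that $\Psi\le\Delta$ on $\Xi$ at each visit to STEP 1. At the first visit, this is Lemma 6(ii) with $\rho=1$. After a completed game, every $z\in K$ has $\langle u(x),x-z\rangle<\rho$ for some evaluated $x$. The new $\Psi$ is then at most $4\rho^2=\Delta/4$ on $K$, and it is negative on $\Xi\setminus K$.

Until the algorithm stops, $\Psi(\bar x)>\mu^2$. Thus each $K$ is nonempty, closed and convex, and each game starts with $\Delta>\mu^2$. There are at most $C\ln(1/\varepsilon)$ games, and each has $\mu/4<\rho\le1/2$.

Consider one game. Put $t=4\Delta/\mu=64\rho^2/\mu$. For $j\ge0$, let $r=2^{j-4}\rho$, $t'=\max\{t,r\}$ and $\eta=r^2/t'$. Then $\eta\le t'$, $\sqrt{\eta t'}=r$, and

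$$\eta=\min\{r^2/t,\,r\}\ge2^{j-14}\mu.$$

Consequently, $d(S(e,t),r)\le d(S(e,t'),r)\le D(2^{j-14}\mu)$ for every $e$.

Put $r_j=2^{j-3}\rho$. Since $d(K,r_j)=0$ when $r_j>1$, Lemma 7 bounds the sum in Lemma 5 by

$$\Sigma\le3\sum_{j\ge0}2^jD(2^{j-14}\mu)+\frac{24}{\rho}\sum_{r_j\le1}r_j\ln\frac3{r_j}\le\frac C\mu\Big(1+\int_{2^{-15}\mu}^1D(\eta)\,d\eta\Big).$$

Apply Lemma 5 and sum over the games. □

For the lower bound we use a resisting oracle in the sense of [20]. Its answers must come from a single nonexpansive mapping, although the tree has no prescribed metric structure. We achieve this by applying Kirszbraun's theorem in every round.

**Theorem 9.** *For $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\ge\frac{D(64\varepsilon)}{54\log_2(1/\varepsilon)}.$$

*The bound holds even if only weakly continuous mappings are admitted.*

*Proof.* We may assume that $d:=D(64\varepsilon)\ge1$. Choose $e$, a depth $t\ge64\varepsilon$, and a $\rho$-tree of height $d$ in $S(e,t)$, where $\rho=8\sqrt{\varepsilon t}$. Then $\varepsilon\le\rho\le1/2$ and $d\le\rho^{-2}$. Let $n\ge1$ be an integer with

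$$27(n+1)\log_2(1/\rho)\le d. \tag{9}$$

We show that $n$ evaluations do not suffice. Since $N(\varepsilon)\ge1$ always, this implies the theorem. Note that $n\le\rho^{-2}$.

Write $x'=x-\langle e,x\rangle e$. We maintain a set $\Omega$ of surviving leaves. To *pin* a unit vector $v$, divide the range of $\langle v,\cdot\rangle$ on $\Omega$ into at most $\rho^{-12}$ intervals of length at most $\rho^5/96$, and keep the leaves in the most populated interval. We start with all leaves and pin $e$.

The answer to the $i$th query $x_i$ will be

$$Tx_i=y_i+(\langle e,x_i\rangle+2\varepsilon)e,\qquad y_i\perp e. \tag{10}$$

After $k$ rounds, there will be a subspace $E\perp e$, spanned by at most $2k$ pinned orthonormal vectors, that contains all $x_i'$ and $y_i$. Moreover, for $i,j\le k$ and $z\in\Omega$,

$$\|y_i-y_j\|\le\|x_i'-x_j'\|,\qquad\|x_i'-z'\|^2-\|y_i-z'\|^2\ge s_k:=\frac{\rho^2}4-\frac{k\rho^4}8. \tag{11}$$

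For $k\le n$ we have $\rho^2/8\le s_k\le\rho^2/4$. Each round will retain a fraction at least $\rho^{27}$ of the leaves. By (9), we will therefore always have $|\Omega|\ge2^d\rho^{27n+12}\ge2$.

Assume that $k<n$ rounds are complete, and let $x$ be the next query.

*A new direction.* Enlarge $E$ to contain $x'$, and pin the new basis vector if there is one. The projections of any two surviving leaves onto $E\oplus\mathbb Re$ now differ by at most

$$\sqrt{2n+1}\,\rho^5/96\le\tau:=\rho^4/48.$$

Descend from the root, always entering a child with the most surviving leaves. The $d$ children passed over contain $|\Omega|-1$ surviving leaves in total. Hence some node has two children whose surviving sets $\Omega_+$ and $\Omega_-$ each have at least $|\Omega|/(2d)\ge\rho^3|\Omega|$ elements.

Let $g$ be the component of that node's vector orthogonal to $E\oplus\mathbb Re$. For all $z_\pm\in\Omega_\pm$, we have $\langle g,z_+-z_-\rangle\ge2\rho-\tau\ge\rho$. So either $\langle g,\cdot\rangle\ge\rho/2$ on $\Omega_+$, or $\langle g,\cdot\rangle\le-\rho/2$ on $\Omega_-$. Keep the corresponding set as $\Omega$. With $u=\pm g/\|g\|$ and $s=s_k$, we obtain

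$$u\perp E\oplus\mathbb Re,\qquad\langle u,z\rangle\ge\rho/2\ge\sqrt s\quad(z\in\Omega). \tag{12}$$

*The answer.* Fix $z^\circ\in\Omega$ and put $a=P_Ez^\circ$. Since $x_i',y_i\in E$, (11) gives $\|y_i-a\|^2+s\le\|x_i'-a\|^2$. Therefore the assignment

$$x_i'\mapsto y_i\quad(i\le k),\qquad a\mapsto a+\sqrt s\,u$$

is nonexpansive. Extend it by Lemma 1(i), and compose with the projection onto $E+[0,\infty)u$. Its value at $x'$ is a point $y=\bar y+\gamma u$, with $\bar y\in E$ and $\gamma\ge0$, such that $\|y-y_i\|\le\|x'-x_i'\|$ for all $i\le k$ and

$$\|\bar y-a\|^2+(\gamma-\sqrt s)^2\le\|x'-a\|^2. \tag{13}$$

As $\|x'-a\|=\|P_E(x-z^\circ)\|\le1$, we have $\|\bar y-x'\|\le2$. For $z\in\Omega$, (12) and (13) give

$$\begin{aligned}\|x'-z'\|^2-\|y-z'\|^2&=\|x'-a\|^2-\|y-a\|^2+2\langle y-x',z'-a\rangle\\&\ge s-2\gamma\sqrt s+2\gamma\langle u,z\rangle+2\langle\bar y-x',P_E(z-z^\circ)\rangle\\&\ge s-4\tau\ge s_{k+1}.\end{aligned}$$

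Set $y_{k+1}=y$, add $u$ to $E$, and pin $u$. This restores (11). The round used at most two pins and one split, so it retained a fraction at least $\rho^{27}$ of the leaves.

*The mapping.* After $n$ rounds, choose $z\in\Omega$. Since $z\in S(e,t)$ and $x_i\in\Xi$, we have $\langle e,x_i-z\rangle\le t$. Also $s_n\ge\rho^2/8=8\varepsilon t$. By (10) and (11),

$$\|Tx_i-z\|^2\le\|x_i-z\|^2-8\varepsilon t+4\varepsilon t+4\varepsilon^2\le\|x_i-z\|^2,$$

and $\|Tx_i-Tx_j\|\le\|x_i-x_j\|$. Thus (10), together with $Tz=z$, is a nonexpansive assignment.

Extend it within a finite-dimensional subspace containing all these points and values, and precompose with the projection onto that subspace. The resulting mapping is nonexpansive and weakly continuous, fixes $z\in\Xi$, and reproduces every answer. By (10), $\|x_i-Tx_i\|\ge2\varepsilon$ for all $i\le n$. □

Theorem 8 never gives an exponent below one. For small domains we use a centroid method instead. The estimate of the Wills functional in the next proof, by covering numbers and local Gaussian widths, follows Mourtada [28].

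**Lemma 10.** *Let $0<\alpha<\gamma<1$. If $d(\Xi,\eta)=O(\eta^{-\alpha})$ as $\eta\to0$, then $N(\varepsilon)=O(\varepsilon^{-\gamma}\ln^2(1/\varepsilon))$.*

*Proof.* Assume that $0\in\Xi$, and fix $\beta\in(\alpha,\gamma)$. Constants $C'$ may depend on $\Xi,\alpha,\beta,\gamma$, but not on $\varepsilon$. By Lemma 3(iv), a projection $P(\Xi-\Xi)$ of rank $k$ is covered by $(4k/\eta)^{2d(\Xi,\eta)}$ cubes of side $8\eta$. Taking $\eta=k^{-1/\beta}$ gives

$$\operatorname{vol}_kP(\Xi-\Xi)\le(C'k^{-1/\beta})^k. \tag{14}$$

Put $\tau=\varepsilon/8$. Some nonzero finite-dimensional subspace $H$ is within $\tau$ of every point of $\Xi$. Otherwise, a greedy choice would give $k$-simplices in $\Xi$ of volume at least $\tau^k/k!$ for all $k$, contradicting (14). Let $K=P_H\Xi$.

Put $r_n=n^{1/2-1/\beta}$ and $K_n=\{a\in K-K:\|a\|\le r_n\}$. By (14), $v_k(K_n)\le\min\{r_n,C'r_k\}$. Since $\beta<1$, Lemma 4(i) gives

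$$w(K_n)\le C'\sqrt n\,r_n\ln(2n).$$

By Lemma 4(ii), the part of $K$ within $r_n$ of any of its points is covered by $\exp(C'n\ln^2(2n))$ balls of radius $r_{2n}$ centred in $K$. Iterate from $r_1=1$. For each power of two $n$, the set $K$ is then covered by $\exp(C'n\ln^2(2n))$ translates of $K_n$.

Let $n$ be the least power of two above $\varepsilon^{-\gamma}$, and put $\lambda=n^{-1/\beta}$. Let $\varphi$ be the density of $\lambda G$ on $H$. The function $f(y)=\max_{z\in K}\varphi(y-z)$ is log-concave, because $K$ is convex. Applying Lemma 4(iii) to each translate of $K_n$, we get

$$\int_Hf\le\exp\big(C'n\ln^2(2n)+w(K_n)/\lambda\big)\le\exp(C'n\ln^2(2n)).$$

In each round, let $a$ be the centroid of $f$ restricted to the half-spaces retained so far. We either solve (1) or find a unit vector $u\in H$ with

$$\langle u,a-P_Hx^*\rangle\ge\tau. \tag{15}$$

If $\operatorname{dist}(a,K)>\tau$, take the direction of $a-P_Ka$. Otherwise, evaluate $T$ at some $x\in\Xi$ with $\|x-a\|\le2\tau$. If $\|Fx\|>\varepsilon$, then $g=Fx/\|Fx\|$ has $\langle g,x-x^*\rangle>4\tau$ by (2). Hence $\langle g,a-P_Hx^*\rangle>\tau$, and the direction of $P_Hg$ satisfies (15). In both cases, retain $\{y\in H:\langle u,y-a\rangle\le0\}$.

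After $m$ unsuccessful rounds, the remaining integral is at most $(2/3)^m\int f$, by Lemma 4(iv). Since $f\ge\varphi(\cdot-P_Hx^*)$, (15) shows that it is at least $1-m\exp(-\tau^2/(2\lambda^2))$. Here $\tau/\lambda\ge\varepsilon^{1-\gamma/\beta}/8$ grows as a power of $1/\varepsilon$. For small $\varepsilon$, the two bounds conflict when $m$ is a sufficiently large constant multiple of $n\ln^2(2n)$. □

**Theorem 11.** *For every $\Xi$,*

$$\limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}=p(\Xi).$$

*Proof.* Theorem 9 gives the inequality $\ge$. Theorem 8 gives $\le$ when $p(\Xi)\ge1$. Suppose that $p(\Xi)<1$. By Lemma 10, it is enough to show that $d(\Xi,\eta)=O(\eta^{-\alpha})$ for each $\alpha\in(p(\Xi),1)$.

If $\dim\Pi<\infty$, then $d(\Xi,\eta)=O(\ln(1/\eta))$, because the leaves of an $\eta$-tree are $2\eta$-separated.

Otherwise, consider the width $b=\inf_{\|e\|=1}(h(e)+h(-e))$. If $b=0$, then $\Xi$ is itself a slice of depth $\eta$ for every $\eta>0$. Thus $d(\Xi,\eta)=D(\eta)=O(\eta^{-\alpha})$.

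Finally, the case $\dim\Pi=\infty$ and $b>0$ cannot occur. In that case, the closed convex set $\Xi-\Xi$ contains the ball of radius $b$. It therefore contains the $2^k$ points $(\pm5\eta,\dots,\pm5\eta)$ of a $k$-dimensional subspace, where $k=\lfloor(b/5\eta)^2\rfloor$. No coordinate cube of side $8\eta$ contains two of them. Lemma 3(iv) gives $2^k\le(4k/\eta)^{2d(\Xi,\eta)}$, so $d(\Xi,\eta)\ge\eta^{-2+o(1)}$. Since $S(e,1)=\Xi$, we obtain $D(\varepsilon)\ge d(\Xi,\sqrt\varepsilon)\ge\varepsilon^{-1+o(1)}$, contrary to $p(\Xi)<1$. □

## 4. Results for Strict Pseudocontractions and Operations on Domains

We now return to arbitrary $\kappa\in[0,1)$ and arbitrary bounded closed convex $\Xi$.

**Corollary 12.** *(i) The infimum of the numbers $q$ for which $N_\kappa(\Xi,\varepsilon)=O(\varepsilon^{-q})$ is $p(\Xi)$.*

*(ii) Let $\operatorname{diam}\Xi\le1$, $A\ge1$ and $1\le q\le2$, and write $\varepsilon'=(1-\kappa)\varepsilon$. If $D(\eta)\le A\eta^{-q}$ for all $\eta>0$, then*

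$$N_\kappa(\Xi,\varepsilon)\le CA(\varepsilon')^{-q}\ln^3(1/\varepsilon')\qquad(\varepsilon'\le1/2).$$

*Conversely, if $N_\kappa(\Xi,\varepsilon)\le A(\varepsilon')^{-q}$ whenever $\varepsilon'\le1/2$, then $D(\eta)\le CA\eta^{-q}\ln(1/\eta)$ for $\eta\le1/2$.*

*Proof.* Combine (5) with Theorem 11 for (i), and with Theorems 8 and 9 for (ii). □

*Remark 13.* The hard mappings obtained from Theorem 9 and (5) are weakly continuous and Lipschitz, as required in [1, Corollaries 16–19]. The lower bound also covers methods that evaluate an extension of $T$ outside $\Xi$, as inertial methods may do, provided that the solution they return lies in $\Xi$ and is counted as an evaluation. Indeed, after reduction to $\kappa=0$, such a method can be run on the nonexpansive extension $TP_\Xi$.

The geometric formula also gives two properties that are not apparent from the definition of $N_\kappa$.

**Corollary 14.** *For nonempty bounded closed convex sets, the optimal exponent satisfies*

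$$p(\Xi_1+\Xi_2)=\max\{p(\Xi_1),p(\Xi_2)\}.$$

*Moreover, $p(U\Xi)=p(\Xi)$ for every bounded invertible linear operator $U$ on $\Pi$.*

*Proof.* Scale so that $\operatorname{diam}(\Xi_1+\Xi_2)\le1$. The slice $S(e,t)$ of the sum contains translates of the slices $S_1(e,t)$ and $S_2(e,t)$ of the summands. This gives the inequality $\ge$.

The slice is also contained in $S_1(e,t)+S_2(e,t)$. By Lemma 3(iv), each leaf of a $5\rho$-tree of height $n\ge1$ in this sum is traced by a pair of predictors. Thus $2^n\le(4n/\rho)^{d(S_1,\rho)+d(S_2,\rho)}$. With Lemma 3(i), this yields

$$D_{\Xi_1+\Xi_2}(\varepsilon)\le C\ln(1/\varepsilon)\big(D_{\Xi_1}(\varepsilon/25)+D_{\Xi_2}(\varepsilon/25)\big)\qquad(\varepsilon\le1/2).$$

For the second claim, let $M=\max\{\|U\|,\|U^{-1}\|\}$. A slice of $U\Xi$ of depth $t$ lies in the image of a slice of $\Xi$ of depth $Mt$. Also $d(UA,\rho)\le d(A,\rho/M)$. Hence $D_{U\Xi}(\varepsilon)\le D_\Xi(\varepsilon/M^3)$. The same argument applies to $U^{-1}$. □

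## 5. Illustrations

In this section, $\Pi$ is separable and infinite-dimensional. We repeatedly use the fact that the points $\rho\sum_{i\le n}\sigma_ie_i$, with $e_1,\dots,e_n$ orthonormal, form a $\rho$-tree of height $n$.

*Example 15 (half-ball).* The flat face of a half-ball of radius one contains $\varepsilon$-trees of height $\lfloor\varepsilon^{-2}\rfloor$. With Lemma 3(i), this gives $p=2$. No choice of inertia, anchoring or step sizes improves the exponent of (3) on this domain.

*Example 16 (curved bodies).* For $q\ge2$, let $\Xi=\{(\xi,v)\in\mathbb R\times\ell_2:|\xi|^q+\|v\|^q\le1\}$. Clarkson's inequality shows that slices of depth $t$ have diameter $O(t^{1/q})$. By Lemma 3(i),

$$D(\varepsilon)=O\Big(\sup_{t\ge\varepsilon}\frac{t^{2/q}}{\varepsilon t}\Big)=O(\varepsilon^{2/q-2}).$$

Conversely, the slice $\{\xi\ge1-\varepsilon\}$ contains an infinite-dimensional disc of radius $\varepsilon^{1/q}$. Hence $p=2-2/q$. In particular, a ball has exponent $1$.

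*Example 17 ($\ell_r$ balls and cubes).* Let $B_r=\{x\in\ell_2:\sum|x_i|^r\le1\}$, with $1\le r<2$. In the direction $m^{-1/2}(e_1+\dots+e_m)$, its width is $2m^{1/2-1/r}$, which tends to zero. Therefore $D(\varepsilon)=d(B_r,\varepsilon)\ge\lfloor\varepsilon^{-r}\rfloor$.

Here is a short proof of a matching upper bound; compare [14]. Take a $\rho$-tree of height $n$ in $B_r$ and a uniformly random $\sigma$. Let $Y=z_\sigma+X$, where $X$ has independent Laplace coordinates of scale $\lambda=\rho/4$. By Chebyshev's inequality, $Y$ and $\sigma_{<i}$ determine $\sigma_i$ with error probability at most $1/8$. Fano's inequality shows that the mutual information of $\sigma$ and $Y$ is at least $n/4$ nats.

Shifting one coordinate of $X$ by $a$ costs relative entropy

$$|a|/\lambda+\exp(-|a|/\lambda)-1\le|a/\lambda|^r.$$

So the mutual information is at most $\lambda^{-r}$, and $n\le4(4/\rho)^r$. Thus $p(B_r)=r$. The exponent tends to $2$ as $r\uparrow2$, although it equals $1$ at $r=2$.

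The compact cube $\{x:|x_i|\le i^{-a}\}$, with $a>1/2$, also has width zero. It contains $\rho$-trees of height $\lfloor\rho^{-1/a}\rfloor$. With Gaussian noise of variance $\rho^2/8$, the information is at most $\frac12\sum_i\ln(1+8i^{-2a}/\rho^2)=O(\rho^{-1/a})$. Its exponent is therefore $1/a$, which is below one when $a>1$.

*Example 18 (acceleration without uniform convexity).* Let $B_2$ be the unit ball of $\ell_2$. The body $B_1+B_2$ has nonempty interior and flat faces of every finite dimension. It has slices of arbitrarily small depth that contain a translate of the noncompact set $B_1$. Nevertheless, Corollary 14 gives $p(B_1+B_2)=1$. Comparison with Example 15 shows that thin slices of large diameter are compatible with both exponents $1$ and $2$.

## 6. Conclusion

For strict pseudocontractions that have a fixed point but may leave their domain, the best deterministic rate exponent is determined by the trees in the slices of that domain. This holds for every bounded closed convex subset of a Hilbert space. When the exponent is at least one, it is attained by a level-type method, in the tradition of [19], applied to the equilibrium bifunction of [1] with an added depth term.

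The results count evaluations of $T$ only, and we do not claim that the methods can be implemented efficiently. Below exponent one, we determine the exponent but give no estimate that is uniform over domains. The exact logarithmic factors and the case of randomized methods are not settled here.
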